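# Separable SARSA Routing with Guaranteed Stability and Asymptotic Optimality for Many Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing over $N$ heterogeneous parallel servers with unbounded buffers and nonlinear holding costs, where each job chooses among $d\ge2$ sampled servers. Semi-gradient SARSA handles such systems by approximating the value function with a sum of single-server functions. The true value function is generally not of this form, and convergence of the weights does not say how good the learned policy is. We prove that the loss vanishes as $N$ grows, at every stabilizable load. For any $\varepsilon>0$, a SARSA scheme with gradual policy updates keeps the traffic stable throughout training and almost surely comes within $\varepsilon$ per server of the best nonanticipating policy. The number of weights is independent of $N$, and with high probability learning takes time $O(\log N)$. The weights approach a unique index, which we characterize and which solves the many-server power-of-$d$ assignment problem. The reason is that the system-wide temporal-difference error recovers the cost that a job imposes on other servers. We show that learning at each server separately can miss the optimum.

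## I. Introduction

### A. Motivation

Optimal routing to heterogeneous queues is a Markov decision process (MDP) whose dimension is the number of servers. Wu, Yu, Zhang and Jin [1] proposed to learn a routing policy by semi-gradient SARSA with a *separable* approximator, that is, a sum of functions of the individual queue lengths. They studied traffic stability and weight convergence, and observed a gap of 2% to a neural-network benchmark on three servers. They left the approximation error and the convergence rate open.

The approximation error decides whether convergence is useful. Routing couples the queues, because an extra job at one server diverts later arrivals to others. A separable function has no cross terms, so it might converge and still misprice this effect. We therefore ask two questions:

1. Can a separable approximator learn a policy that is nearly optimal among *all* policies?
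2. How does the learning time grow with the number of servers?

### B. Related Work

For a fixed policy, the error of temporal-difference (TD) learning is bounded in terms of the best error available to the features [2]. For SARSA, convergence to a fixed point [3] or to a region [4] is known under Lipschitz conditions on the policy. These results do not imply that the limiting policy is good. Near-optimality for queues has been obtained by learning on a finite part of the joint state space [5], [6], whose size generally grows rapidly with the dimension. The scheme of [7] learns the shortest-expected-delay (SED) policy and uses it as its benchmark.

Separable value functions are widely used in network control [8] and multi-agent learning [9]. The closest theory is that of Chen and Peng [10], who bound the decomposition error by $O(\sqrt N)$ for index policies in restless bandits. Their result concerns policy evaluation with locally trained value functions. Routing decisions depend on value differences of order one, which such a bound does not resolve. Mean-field Q-learning [11] is asymptotically optimal, but it learns a function on the space of distributions.

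Power-of-$d$ routing goes back to [12] and [13]. Stability and heavy-traffic results for heterogeneous servers appear in [14], [15]. At a fixed load, Abdul Jaleel et al. [16] optimize over assignment rules that use only server class and idleness, and treat rules that also use queue lengths heuristically. To our knowledge, the optimal assignment rule has not been identified, even with known parameters.

### C. Methodology and Contribution

We show that the SARSA weights approximate the costate of a mean-field control problem. This costate is analogous to Kelly's implied costs in loss networks [17]. We then show that a stationary system that is greedy for its own costate is globally optimal. The contributions are as follows.

1. We characterize the asymptotically optimal routing index (Theorem 1).
2. We prove that SARSA with a separable approximator learns this index in time $O(\log N)$ while keeping the traffic stable (Theorem 2). We assume neither realizability nor a mean-field attractor.
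3. We extend the guarantee to unrestricted routing, as in [1], and show that per-server TD learning can be suboptimal (Propositions 1 and 2).

Several tools are borrowed. The one-job coupling follows [18], and the generator expansion is in the spirit of [19]. The TD analysis uses ideas from [20], [21]. The gradual policy update is that of conservative policy iteration [22], and monotone projection of separable slopes appears in [23]. From auction theory we use Myerson's ironing [24] and the necessary part of Border's inequalities [25]. No result of [1] is used.

Section II gives the model and the algorithm. Section III states and proves the main results. Section IV treats two benchmarks, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

There are $N\ge2$ servers in $M$ classes. Class $m$ has $Nq_m$ servers, where the fractions $q_m>0$ are fixed. A class-$m$ server has an infinite buffer and exponential service at rate $\mu_m>0$. It incurs cost at rate $C_m(\ell)$ while holding $\ell$ jobs. Jobs arrive as a Poisson process of rate $N\lambda>0$. Each job samples $d\ge2$ servers uniformly with replacement and joins one of them.

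**Assumption 1.** For each $m$, $C_m(0)=0$, and $C_m$ is strictly increasing and unbounded. For some integer $p\ge0$, $C_m(\ell+1)-C_m(\ell)=O(\ell^p)$.

The choice $C_m(\ell)=\ell$ corresponds to mean system time. The system is *stabilizable* if
$$\rho:=\max_{\emptyset\ne A\subseteq\{1,\dots,M\}}\frac{\lambda\big(\sum_{m\in A}q_m\big)^d}{\sum_{m\in A}q_m\mu_m}<1.\tag{1}$$
This condition is necessary for stability, since a job whose samples all lie in $A$ must be served there. For large $d$ it reduces to $\lambda<\sum_mq_m\mu_m$.

The traffic state is $x\in\mathbb Z_{\ge0}^N$, and $X_t$ is its value at time $t$. A class-$m$ server with $\ell$ jobs has *local state* $s=(m,\ell)$ and *level* $|s|=\ell$. We write
$$s^\pm=(m,\ell\pm1),\quad \mu(s)=\mu_m,\quad c(s)=C_m(\ell),\quad \Delta c(s)=c(s^+)-c(s).$$
Let $\mathcal S$ be the set of local states and $\mathcal S_B=\{s:|s|<B\}$. Let $\mathcal Y$ be the set of distributions on $\mathcal S$ with class masses $q_m$. The empirical distribution of the local states is $Y=Y(x)\in\mathcal Y$. We write $\langle f,y\rangle=\sum_sf(s)y(s)$.

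### B. MDP formulation

The optimal cost per server is
$$J_N^*=\inf\ \limsup_{T\to\infty}\frac1T\,\mathsf E\int_0^T\langle c,Y_t\rangle\,dt.$$
The system starts empty, and the infimum is over all nonanticipating policies. These may know the parameters and observe every queue.

Let $\phi_{(m,\ell)}(x)$ count the class-$m$ servers with more than $\ell$ jobs, and put $V_w=\sum_sw(s)\phi_s$. The value of routing to server $n$, whose local state is $s_n$, is approximated by
$$\hat Q(x,n;w)=V_w(x+e_n)=V_w(x)+w(s_n).$$
This is the separable form of [1], with step basis functions and weights shared within a class.

A *rule* $\pi$ maps the sampled local states $(s_1,\dots,s_d)$ to probabilities of choosing each position, and is equivariant under permutations. It is *monotone* if raising the level at one position never lowers the probability of another position.

An *index* is a function $I$ on $\mathcal S$ that is nondecreasing in the level within each class. Its rule $\sigma_I$ chooses uniformly among the positions minimizing $I$, and is monotone. Join-the-shortest-queue (JSQ) is the case $I(s)=|s|$.

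The truncated rule $\sigma_I^B$ applies $\sigma_I$ to the samples in $\mathcal S_B$ if there are any, and applies JSQ otherwise. It is again an index rule. For fixed $B\ge1$ there are finitely many such rules. Their convex hull is denoted by $\Pi_B$ and contains JSQ.

Given $y\in\mathcal Y$, let $S_1,\dots,S_d$ be i.i.d. with law $y$, and let $W$ be the state chosen by $\pi$. For $\theta:\mathcal S\to\mathbb R$, define
$$F(y,\pi,\theta)=\lambda\mathsf E\,\theta(W),\qquad \psi(s)=\lambda d\,\mathsf E[\theta(W)\mid S_1=s],$$
$$r(s)=\lambda d\Pr(\text{position 1 is chosen}\mid S_1=s).$$
Conditioning here means substituting $s$ for $S_1$. Thus $r(s)$ is the arrival rate to a server in state $s$, and $\psi$ is the gradient of $F$ in $y$. Put $\theta^-(s)=\theta(s^-)$, with $\theta(m,-1)=0$. The generator under $\pi$ satisfies
$$N^{-1}\mathcal L_\pi V_\theta=F(Y,\pi,\theta)-\langle\mu\theta^-,Y\rangle.\tag{2}$$

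The *cost* of a pair $(y,\pi)$ is $\langle c,y\rangle$. The pair is *balanced* if $r(s)y(s)=\mu(s)y(s^+)$ for all $s$. A *costate* of the pair is a polynomially bounded $\theta$ such that
$$c+\psi-\mu\theta^-\ \text{ is constant on each class.}\tag{3}$$
An *equilibrium* is a balanced pair of finite cost whose rule is monotone and chooses only minimizers of the costate.

### C. Learning algorithm

The parameters are positive integers $B\le P$ and $h$, a rate $\beta\in(0,1)$, and a cost cap $\Gamma$. The weights lie in $\mathcal W=[0,H]^{\mathcal S_P}$, where $H=P^{p+2}$, and are zero outside $\mathcal S_P$. Set
$$\Lambda=\lceil\log N\rceil,\quad h_k=hk^2,\quad T_k=h_k^3\Lambda,\quad \alpha_k=1/(h_k^2\Lambda).$$
Episode $k\ge1$ uses a rule $\pi_k\in\Pi_B$ for $3T_k$ time units. The queues are never reset.

1. Wait for $T_k$ time units.
2. Over the next $T_k$ time units, record the time averages $\hat y$, $\hat\phi$ and $\hat\eta$ of $Y$, $\phi=(\phi_s)_{s\in\mathcal S_P}$ and $\langle c,Y\rangle$.
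3. At the end of each of the last $T_k$ unit intervals, apply the average-cost SARSA update
$$w\leftarrow\mathrm{Proj}_{\mathcal W}\Big[w+\frac{\alpha_k}N\sum\Delta\cdot\big(\phi(x)-\hat\phi\big)\Big].\tag{4}$$
The sum runs over the sojourns in the interval. A sojourn of length $u$ in $x$, followed by $x'$, has TD error
$$\Delta=N\big(\langle c,Y(x)\rangle-\hat\eta\big)u+V_w(x')-V_w(x).$$
For the sojourn cut off by the end of the interval, $x'=x$.
4. Let $w_k$ be the average of the $T_k$ weight vectors used in step 3. Let $I_k$ be its *isotonic regression* on $\mathcal S_B$, the $\hat y$-weighted least-squares fit that is nondecreasing within each class. Set
$$\pi_{k+1}=(1-\beta)\pi_k+\beta\sigma^B_{I_k}.$$
If $\hat\eta>\Gamma$, restart with $\pi_{k+1}=\mathrm{JSQ}$ instead.

The updates use only queue lengths, class labels and the total cost.

Write $\mathsf E_\pi$ for the stationary expectation under $\pi$, and put $\bar y_\pi=\mathsf E_\pi Y$ and $J_N(\pi)=\langle c,\bar y_\pi\rangle$. With exact centering, the mean direction of (4) is
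$$\bar g(w)=N^{-1}\mathrm{Cov}_\pi\big(\phi,\ N\langle c,Y\rangle+\mathcal L_\pi V_w\big).$$
The *SARSA fixed point* $w_\pi\in\mathcal W$ is defined by $(w-w_\pi)^T\bar g(w_\pi)\le0$ for all $w\in\mathcal W$. It exists by Brouwer's theorem and is unique by (12) below.

## III. Joint Stability and Optimality Guarantee

Throughout this section, Assumption 1 and (1) hold. Fix $\nu>0$ with $\rho e^{8\nu}<1$, and put $\Phi_a(x)=N^{-1}\sum_ne^{ax_n}$.

**Theorem 1 (Optimal index).** An equilibrium $(y^*,\pi^*)$ exists. All equilibria have the same cost $J^*$ and the same costate $\theta^*$. Moreover,
$$J_N^*\ge J^*\ \text{ for every }N,\qquad \lim_{N\to\infty}J_N^*=J^*.$$
The costate is strictly increasing within each class and satisfies
$$\mu_m\theta^*(m,\ell)=C_m(\ell+1)+\lambda d\int_{\theta^*(m,0)}^{\theta^*(m,\ell+1)}y^*(\theta^*>v)^{d-1}\,dv.\tag{5}$$

For $C_m(\ell)=\ell$, dropping the integral in (5) gives the SED index. The integral is the correction that SED lacks.

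**Theorem 2 (Joint stability and optimality).**

(i) For any parameters, every rule in $\Pi_B$ gives an ergodic chain. Under the learning algorithm,
$$\sup_t\mathsf E\,\Phi_{8\nu}(X_t)\le\max\{\Phi_{8\nu}(X_0),K_0\},$$
where $K_0$ is independent of $N$.

(ii) Let $\varepsilon,\delta\in(0,1)$. There are parameters $B,P,h,\beta,\Gamma$ and integers $k_0,N_0$ such that the following holds for every $N\ge N_0$. From any initial traffic state, weights in $\mathcal W$ and rule in $\Pi_B$, almost surely,
$$J_N(\pi_k)\le J^*+\varepsilon\le J_N^*+\varepsilon,\qquad \max_{|s|\le1/\varepsilon}|w_k(s)-\theta^*(s)|\le\varepsilon\tag{6}$$
for all large $k$. If the system starts empty, then with probability at least $1-\delta$, (6) holds for all $k\ge k_0$. Episode $k_0$ ends at time $O(\log N)$.

The proof has three steps. First, the effect of one extra job decays at a rate independent of $N$ (Lemmas 1–3). Second, SARSA estimates the costate, and the costate gives a descent direction (Lemmas 4–6). Third, for large $B$, descent at bounded cost can stop only near the global optimum (Lemmas 7–9).

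Below, $K$ and $\kappa$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the model and on $B$. From Lemma 2 on, finite-system estimates assume that $N$ exceeds such a constant.

### A. Stochastic Boundedness and Ergodicity

**Lemma 1.** For $a\in\{\nu,2\nu,\dots,8\nu\}$ and $\pi\in\Pi_B$, we have $\mathcal L_\pi\Phi_a\le-\kappa(\Phi_a-K_0)$.

*Proof:* Let $\ell\ge B$, and let $f_m$ be the fraction of class $m$ at levels at least $\ell$. The chosen server has level at least $\ell$ only if all samples do. Hence
$$\lambda\Pr(|W|\ge\ell)=\lambda\Big(\sum_mq_mf_m\Big)^d\le\rho\sum_mq_m\mu_mf_m.$$
The inequality holds at the vertices of $[0,1]^M$ by (1), and therefore on the whole cube by convexity. Summation by parts gives $\lambda\mathsf Ee^{a|W|}\le\lambda e^{aB}+\rho\langle\mu e^{a|s|},Y\rangle$. Including the departures,
$$\mathcal L_\pi\Phi_a\le(e^a-1)\big[K-(e^{-a}-\rho)\langle\mu e^{a|s|},Y\rangle\big],$$
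and $e^{-a}>\rho$. $\square$

The chain is irreducible, because all $d$ samples can be the same server. Foster's criterion gives ergodicity and $\mathsf E_\pi\Phi_a\le K_0$. The drift bound is common to all rules in $\Pi_B$, so it also holds during learning. This proves Theorem 2(i).

**Lemma 2 (One extra job).** Under $\pi\in\Pi_B$, copies $X$ and $X'$ started from $x$ and $x+e_n$ can be coupled so that $X'_t=X_t+e_{n_t}$ until a time $\tau$, after which they agree. If $\ell_t$ is the level of server $n_t$ in $X_t$, then
$$\mathsf E[e^{\nu\ell_t};\tau>t]\le Ke^{-\kappa t}\big(e^{\nu x_n}+\Phi_{2\nu}(x)\big).$$

*Proof:* Give both copies the same arrivals, samples and potential service completions. At each arrival, use the same component rule of $\pi$ and the same random order for breaking ties.

The extra job can only raise the index of server $n_t$. If $X$ chooses another server, $X'$ therefore makes the same choice. If $X$ chooses $n_t$, the copies still differ by one job, possibly at a new server. The level $\ell=\ell_t$ has two kinds of moves:

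- It decreases by one at rate at least $\mu_{\min}=\min_m\mu_m$. A move to $-1$ merges the copies.
- When $X$ chooses $n_t$, it moves to a level at most $\max\{B,\ell+1\}$. This has rate at most $\lambda d$. If $\ell\ge B$, all other samples must have level at least $\ell$, so by Markov's inequality the rate is at most $\lambda d\,\Phi_\nu e^{-\nu\ell}$.

Choose $L\ge B$ with $\lambda d(e^\nu-1)K_0\le\frac12\mu_{\min}(1-e^{-\nu})e^{\nu L}$. Put $\omega=\mu_{\min}/(2\mu_{\min}+2\lambda d)$ and $D=(\Phi_\nu-K_0)_+$. Define $f(-1)=0$ and
$$f(\ell)=e^{\nu\ell}+A\big(1-\omega^{1+\min(\ell,L)}\big),\qquad\ell\ge0.$$
For $\ell>L$, the drift of $f$ is at most $-\kappa e^{\nu\ell}+KD$. For $\ell\le L$, it is at most $\lambda de^{\nu(L+1)}-\mu_{\min}A\omega^L/2$, which is below $-1$ for large $A$. Before merging we have $f\ge1$. Young's inequality therefore bounds the drift of $f$ by $-\kappa f+KD^2$.

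Each server has bounded jump rates, so Lemma 1 gives
$$\mathcal L_\pi D^2\le2D\mathcal L_\pi\Phi_\nu+K\Phi_{2\nu}/N\le-\kappa D^2+K\Phi_{2\nu}/N.$$
For large $A_1$, the function $\Psi=D^2+A_1\Phi_{2\nu}/N$ thus satisfies $\mathcal L_\pi\Psi\le-\kappa\Psi+K/N$.

Let $U=f(\ell)+A_2\Psi(X)$ before $\tau$, and $U=0$ afterwards. For large $A_2$, and then large $N$, the drift of $U$ is at most $-\kappa U$. Finally, $U_0\le K(e^{\nu x_n}+\Phi_{2\nu}(x))$, since $D^2\le\Phi_{2\nu}$. $\square$

For a signed measure $z$ on $\mathcal S$, let $\|z\|_*=\sum_se^{\nu|s|/2}|z(s)|$. Let $\mathcal P_t$ be the transition semigroup under $\pi$.

**Lemma 3.** Let $\pi,\sigma\in\Pi_B$ and $\bar y=\bar y_\pi$.

(a) The law $\mathcal P_t(x,\cdot)$ is within $KNe^{-\kappa t}\Phi_{3\nu}(x)$ of stationarity in total variation.

(b) We have $\mathsf E_\pi\|Y-\bar y\|_*^4\le K/N^2$. The average $\hat y$ of $Y$ over time $T$ satisfies $\mathsf E_\pi\|\hat y-\bar y\|_*^2\le K/(NT)$.

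(c) If $\pi'=(1-\beta)\pi+\beta\sigma$, then $\|\bar y_{\pi'}-\bar y\|_*\le K\beta$.

(d) We have $\bar y(s)\ge\kappa$ for $|s|\le B$.

*Proof:* (a) Connect $0$ to $x$ by adding one job at a time, and sum the bounds of Lemma 2. The sum is at most $KNe^{-\kappa t}(\Phi_{2\nu}+\Phi_\nu\Phi_{2\nu})\le KNe^{-\kappa t}\Phi_{3\nu}$. Apply the same bound to a stationary initial state.

(b) Fix $s$ and let $f=Ne^{\nu|s|}Y(s)$. A job added at level $\ell$ changes $f$ by at most $e^{\nu(\ell+1)}$. By Lemma 2, uniformly in $s$,
$$|\mathcal P_tf(x+e_n)-\mathcal P_tf(x)|\le Ke^{-\kappa t}\big(e^{\nu x_n}+\Phi_{2\nu}(x)\big).\tag{7}$$
In stationarity, consider the martingale $\mathcal M_u=\mathcal P_{T+t-u}f(X_u)$ for $0\le u\le T$. It is a compensated Poisson integral. Kunita's inequality [26, Thm. 4.4.23] states that
$$\mathsf E|\mathcal M_T-\mathcal M_0|^4\le K\Big(\mathsf E\langle\mathcal M\rangle_T^2+\mathsf E\sum_{u\le T}|\mathcal M_u-\mathcal M_{u-}|^4\Big).$$
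By (7), $\langle\mathcal M\rangle_T\le KN\int_0^Te^{-2\kappa(T+t-u)}\Phi_{4\nu}(X_u)\,du$, and the jump term is at most $KNe^{-4\kappa t}\mathsf E_\pi\Phi_{8\nu}$. Using $\Phi_{4\nu}^2\le\Phi_{8\nu}$ and letting $T\to\infty$, we obtain
$$\|\mathcal P_tf-\mathsf E_\pi f\|_{L^4}\le K\sqrt Ne^{-\kappa t}.$$
Hence $\|Y(s)-\bar y(s)\|_{L^4}\le Ke^{-\nu|s|}/\sqrt N$ and $|\mathrm{Cov}(Y_0(s),Y_t(s))|\le Ke^{-2\nu|s|-\kappa t}/N$. Both claims follow from Minkowski's inequality.

(c) For the same $f$, stationarity under $\pi'$ gives
$$\mathsf E_{\pi'}f-\mathsf E_\pi f=\int_0^\infty\mathsf E_{\pi'}(\mathcal L_{\pi'}-\mathcal L_\pi)\mathcal P_tf\,dt.$$
The arrival rates to each server differ by at most $\beta\lambda d$. By (7), the integral is at most $K\beta N$ in absolute value. Divide by $Ne^{\nu|s|/2}$ and sum over $s$.

(d) In stationarity,
$$\mu(s)\bar y(s^+)=\mathsf E_\pi F(Y,\pi,\mathbf 1_{\{s\}}).\tag{8}$$
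The right side is at most $\lambda d\,\bar y(s)$. Together with the tightness from Lemma 1, this bounds $\bar y(m,0)$ away from zero. The right side is also at least $\lambda\mathsf E_\pi Y(s)^d\ge\lambda\bar y(s)^d$, which carries the lower bound up to level $B$. $\square$

### B. The Costate and the Approximation Error

Call $(y,\pi)$ *$L$-regular* if $\pi$ is monotone, $y(s)\le Le^{-|s|/L}$ for all $s$, and $r(s)\le(1-1/L)\mu(s)$ for $|s|\ge L$.

**Lemma 4.** (a) An $L$-regular pair has exactly one costate, and $0<\theta(s)\le K_L(1+|s|)^{p+1}$. The $L$-regular pairs form a compact set under pointwise convergence. The cost and each $\theta(s)$ are continuous on this set.

(b) The pairs $(\bar y_\pi,\pi)$ with $\pi\in\Pi_B$ are $L$-regular for some $L$ independent of $N$ and $\pi$.

(c) A balanced pair has $y>0$. If its rule is monotone and its cost is at most $\Gamma$, it is $L$-regular, with $L$ depending only on $\Gamma$ and the model.

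*Proof:* (a) Writing $\pi^{(i)}$ for the probability of position $i$, define
$$b(s,s')=\lambda d\sum_{i=2}^d\mathsf E\Big[\big(\pi^{(i)}(s^+,S_2,\dots,S_d)-\pi^{(i)}(s,S_2,\dots,S_d)\big)\mathbf 1_{\{S_i=s'\}}\Big].$$
This is the rate at which an extra job at $s$ diverts arrivals to $s'$. By monotonicity, $0\le b(s,s')\le\lambda d^2y(s')$ and $\sum_{s'}b(s,s')=r(s)-r(s^+)$. In particular, $r$ is nonincreasing within each class. Taking differences shows that (3) is equivalent to
$$\begin{aligned}\mu(s)\big(\theta(s)-\theta(s^-)\big)={}&\Delta c(s)+r(s^+)\big(\theta(s^+)-\theta(s)\big)\\&+\sum_{s'}b(s,s')\big(\theta(s')-\theta(s)\big).\end{aligned}\tag{9}$$

Let $Z$ be the chain that jumps from $s$ to $s^-$, $s^+$ and $s'$ at rates $\mu(s)$, $r(s^+)$ and $b(s,s')$. It is killed at the time $\tau$ when it reaches level $-1$. Its total jump rate is bounded.

For an integer $j\ge1$, the drift of $(1+|s|)^j$ is at most $-\kappa(1+|s|)^{j-1}$ outside a finite set. Indeed, $r(s^+)\le(1-1/L)\mu(s)$ at high levels. The $b$-jumps contribute at most $\lambda d^2\sum_{|s'|>|s|}y(s')(1+|s'|)^j$, which tends to zero. On the finite set the drift is bounded, and killing within unit time has probability bounded below. Consequently,
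$$\mathsf E_s\int_0^\tau(1+|Z_t|)^{j-1}dt\le K(1+|s|)^j,$$
with constants depending only on $L$, $j$ and the model.

Thus $\theta(s)=\mathsf E_s\int_0^\tau\Delta c(Z_t)\,dt$ solves (9) and has the stated bounds. The difference $f$ of two costates satisfies $f(s)=\mathsf E_s[f(Z_t);\tau>t]$ for all $t$. The right side is integrable in $t$, so $f=0$. Compactness follows from the uniform tails. Continuity follows from dominated convergence and uniqueness.

(b) Lemma 1 gives uniform exponential tails, and $r(s)\le\lambda d\,\bar y_\pi\{s':|s'|\ge|s|\}$ for $|s|\ge B$.

(c) If $y(m,0)=0$, balance would leave class $m$ with no mass. Since $r(s)\ge\lambda y(s)^{d-1}$, positivity extends to all levels.

The cost bound gives an $L_0$ such that each class has at least half its mass at levels up to $L_0$. Put $L_1=4(L_0+1)$. Then $y(m,\ell_0)\ge2q_m/L_1$ for some $\ell_0\le L_0$. Suppose that $r(m,L_0+L_1)>(1-\frac1{2L_1})\mu_m$. Since $r$ is nonincreasing, balance gives $y(m,\ell_0+i)\ge q_m/L_1$ for $0\le i\le L_1$. These masses sum to more than $q_m$, a contradiction. So $r\le(1-\frac1{2L_1})\mu$ from level $L_0+L_1$ on, and balance gives geometric tails. $\square$

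Write $\theta_\pi$ for the costate of $(\bar y_\pi,\pi)$. The next lemma shows why separable features suffice.

**Lemma 5 (Descent and approximation error).** Let $\pi,\sigma\in\Pi_B$, $\bar y=\bar y_\pi$ and $\theta=\theta_\pi$.

(a) For $\pi'=(1-\beta)\pi+\beta\sigma$,
$$J_N(\pi')\le J_N(\pi)+\beta\big[F(\bar y,\sigma,\theta)-F(\bar y,\pi,\theta)\big]+K(\beta^2+1/N).$$

(b) For all sufficiently large $P$, with $K$ independent of $P$,
$$\max_{s\in\mathcal S_B}|w_\pi(s)-\theta(s)|^2\le KH\big(N^{-1/2}+e^{-\nu P/4}\big).$$

*Proof:* The function $F$ is a $d$-linear form evaluated at $(y,\dots,y)$, and its kernel is bounded by $\lambda\sum_i|\theta(s_i)|$. Expand it around $\bar y$, using $\|\bar y\|_*\le K$ and $\|Y-\bar y\|_1\le2$. Whenever $|f(s)|\le Ae^{\nu|s|/2}$, this gives, for every rule $\sigma$,
$$|F(Y,\sigma,f)-F(\bar y,\sigma,f)|\le KA\|Y-\bar y\|_*.\tag{10}$$
The terms of order two and higher total at most $KA\|Y-\bar y\|_*^2$.

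By (2), the linear term in the expansion of $\langle c,Y\rangle+N^{-1}\mathcal L_\pi V_\theta$ is $\langle c+\psi-\mu\theta^-,Y-\bar y\rangle$. It vanishes by (3), because $Y$ and $\bar y$ have the same class masses. Hence, for a constant $\eta$,
$$\langle c,Y\rangle+N^{-1}\mathcal L_\pi V_\theta=\eta+\Xi,\qquad|\Xi|\le K\|Y-\bar y\|_*^2.\tag{11}$$

(a) Taking stationary expectations in (11) gives $J_N(\pi)=\eta+\mathsf E_\pi\Xi$ and
$$J_N(\pi')=\eta+\mathsf E_{\pi'}\Xi+\beta\,\mathsf E_{\pi'}\big[F(Y,\sigma,\theta)-F(Y,\pi,\theta)\big].$$
By Lemma 3, $\mathsf E_\pi|\Xi|\le K/N$ and $\mathsf E_{\pi'}\|Y-\bar y\|_*^2\le K(\beta^2+1/N)$. Now apply (10).

(b) Let $e=w-w'$. Expand $\mathsf E_\pi\mathcal L_\pi(V_e^2)=0$ and retain only the squared jumps due to departures. This gives
$$e^T\big(\bar g(w)-\bar g(w')\big)=\frac1N\mathsf E_\pi[V_e\mathcal L_\pi V_e]\le-\mathcal E(e),\tag{12}$$
where $\mathcal E(e)=\frac12\sum_{s\in\mathcal S_P}\mu(s)\bar y(s^+)e(s)^2$.

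Let $\theta^P=\theta\mathbf 1_{\mathcal S_P}$, which lies in $\mathcal W$ for large $P$ by Lemma 4. Take $e=w_\pi-\theta^P$. Then $e^T\bar g(w_\pi)\ge0$, so (11) and (12) give
$$\mathcal E(e)\le e^T\bar g(\theta^P)=N^{-1}\mathrm{Cov}_\pi\big(V_e,\ N\Xi-\mathcal L_\pi V_{\theta-\theta^P}\big).$$
Lemma 3(b) bounds the three standard deviations involved:

- That of $V_e$ is at most $KH\sqrt N$, since $V_e=N\langle v,Y\rangle$ with $|v(s)|\le H|s|$.
- That of $N\Xi$ is at most $K$.
- That of $\mathcal L_\pi V_{\theta-\theta^P}$ is at most $K\sqrt Ne^{-\nu P/4}$. This uses (2), (10) and $|\theta-\theta^P|(s)\le Ke^{-\nu P/4}e^{\nu|s|/2}$.

Apply the Cauchy–Schwarz inequality. By Lemma 3(d), $\mathcal E(e)\ge\kappa\max_{\mathcal S_B}e^2$. $\square$

Given $\varepsilon_1>0$, call episode $k$ *accurate* if $\|\hat y-\bar y_{\pi_k}\|_*\le\varepsilon_1$ and $\max_{\mathcal S_B}|w_k-w_{\pi_k}|\le\varepsilon_1$.

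**Lemma 6 (One episode).** Given the past, if episode $k$ starts in state $x$, it is inaccurate with probability at most $K\Phi_{3\nu}(x)/h_k$. Here $K$ may also depend on $P$ and $\varepsilon_1$.

*Proof:* Write $\pi,h,T,\alpha$ for $\pi_k,h_k,T_k,\alpha_k$. By enlarging $K$, we may assume that $h$ exceeds any fixed constant. Then $Ne^{-\kappa h\Lambda}\le e^{1-\kappa h}$. By Lemma 3(a), we may take the process to be stationary after step 1, at a cost of $K\Phi_{3\nu}(x)/h$ in probability.

Put $\xi=(\phi-\mathsf E_\pi\phi)/\sqrt N$ and $\chi=\sqrt N(\langle c,Y\rangle-J_N(\pi))$. Let $\hat\xi,\hat\chi$ be their averages in step 2. Measure time from the start of step 3. The update is $w^{(j+1)}=\mathrm{Proj}_{\mathcal W}[w^{(j)}+\alpha g_j(w^{(j)})]$, where
$$g_j(w)=\int_{(j,j+1]}(\xi_{t-}-\hat\xi)\big[(\chi_t-\hat\chi)\,dt+w^Td\xi_t\big].$$
Let $g_j^0$ be the same expression with $\hat\xi=0$ and $\hat\chi=0$. Then $\mathsf Eg_j^0(w)=\bar g(w)$.

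By Lemma 3(b), (2) and (10), the centered variables $\xi$, $\chi$ and $\mathcal L_\pi\xi$ are bounded in $L^4$. The averages $\hat\xi,\hat\chi$ are bounded in $L^4$ and are $O(T^{-1/2})$ in $L^2$. The martingale part of $\xi$ has predictable quadratic variation at most $K$ per unit time. Hence the affine maps $g_j$ and $g_j^0$ have coefficients bounded in $L^2$, and
$$\mathsf E\sup_{\mathcal W}|g_j-g_j^0|\le KT^{-1/2}.$$

Define $\zeta_j(w)=(w-w_\pi)^T(g_j^0(w)-\bar g(w))$, and suppose $i=j-h\Lambda\ge0$. The Lipschitz constant of $\zeta_j$ on $\mathcal W$ is bounded in $L^2$, and $\|w^{(j)}-w^{(i)}\|_{L^2}\le K\alpha h\Lambda=K/h$. Therefore
$$\mathsf E\big|\zeta_j(w^{(j)})-\zeta_j(w^{(i)})\big|\le K/h.$$
By Lemma 3(a), the path on $[j,j+1]$ can be coupled with a stationary path independent of the history at time $i$. The coupling fails with probability at most $KNe^{-\kappa h\Lambda}$. Cauchy–Schwarz then gives $|\mathsf E\zeta_j(w^{(i)})|\le K/h$. Each of the first $h\Lambda$ terms has $\mathsf E|\zeta_j(w^{(j)})|\le K$.

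Put $e_j=w^{(j)}-w_\pi$. By (12) and the definition of $w_\pi$, we have $e_j^T\bar g(w^{(j)})\le-\mathcal E(e_j)$. Projection is nonexpansive, so
$$|e_{j+1}|^2\le|e_j|^2+2\alpha e_j^Tg_j(w^{(j)})+\alpha^2|g_j(w^{(j)})|^2.$$
Summing over $j$ and using the convexity of $\mathcal E$,
$$\mathsf E\,\mathcal E(w_k-w_\pi)\le K\Big(\frac1{\alpha T}+\alpha+\frac1h+\frac{h\Lambda}T+\frac1{\sqrt T}\Big)\le\frac Kh.$$
Lemma 3(b), Lemma 3(d) and Markov's inequality complete the proof. $\square$

### C. From Stationarity to Global Optimality

For a regular pair with $\pi\in\Pi_B$ and costate $\theta$, define the *gap*
$$G(y,\pi)=F(y,\pi,\theta)-\min_{\sigma\in\Pi_B}F(y,\sigma,\theta).$$

**Lemma 7 (Ironing).** Let $y>0$ on $\mathcal S_B$, let $\theta$ be $y$-integrable, and let $I$ be the $y$-weighted isotonic regression of $\theta$ on $\mathcal S_B$. Then $\sigma_I^B$ minimizes $F(y,\cdot,\theta)$ among all rules with these two properties:

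- The rule chooses a sample in $\mathcal S_B$ whenever there is one, and otherwise uses JSQ.
- Its rate function $r$ is nonincreasing on $\mathcal S_B$ within each class.

All rules in $\Pi_B$ have these properties.

*Proof:* For such rules, $F$ equals $\sum_{\mathcal S_B}yr\theta$ plus a common term. Let $r_I$ be the rate function of $\sigma_I^B$. With all sums over $\mathcal S_B$,
$$\sum yr\theta\ \ge\ \sum yrI\ \ge\ \sum yr_II\ =\ \sum yr_I\theta.$$
The first inequality holds because $I$ is the projection of $\theta$ onto a convex cone containing $-r$. The second holds because $\sigma_I^B$ minimizes $I$ in every sample. For the equality, $r_I(s)$ depends only on $I(s)$, and $y(\theta-I)$ sums to zero on each level set of $I$. $\square$

**Lemma 8.** Let $B_i\to\infty$. Let $(y_i,\pi_i)$ be balanced pairs with $\pi_i\in\Pi_{B_i}$, zero gap and uniformly bounded cost. Then a subsequence converges to an equilibrium whose costate is strictly increasing within each class. The costs converge along this subsequence.

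*Proof:* First fix $i$ and omit it from the notation. Take $s$ with $|s|\le B-2$. Modify $\pi$ by reporting each sample in state $s$ as $s^+$, independently with probability $\omega$.

Let $r'$ be the rate function of $\pi$ under the reported distribution. The modified rule has rate $(1-\omega)r'(s)+\omega r'(s^+)$ at $s$, and rate $r'$ elsewhere. It therefore has both properties in Lemma 7. Since the gap is zero, the modification cannot reduce $F$. Differentiating at $\omega=0$ gives
$$y(s)\sum_{s'}b(s,s')\big(\theta(s')-\theta(s)\big)\ge0.$$
By (9),
$$\mu(s)\big(\theta(s)-\theta(s^-)\big)\ge\Delta c(s)+r(s^+)\big(\theta(s^+)-\theta(s)\big).\tag{13}$$

By Lemma 4(a) and (c), a subsequence converges, together with its costs and costates $\theta_i$, to a balanced pair $(y,\pi)$ with a monotone rule. Its costate $\theta$ satisfies (13) for every $s$.

By (3), $\mu_m\theta(m,\ell)\ge C_m(\ell+1)-\psi(m,0)\to\infty$. So in each class, $\theta(s^+)\ge\theta(s)$ at arbitrarily high levels. Downward induction in (13) shows that $\theta$ is strictly increasing.

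Thus $\theta$ is an index, and $F(y_i,\pi_i,\theta_i)\le F(y_i,\sigma_\theta^{B_i},\theta_i)$. In the limit, $\mathsf E\theta(W)\le\mathsf E\min_j\theta(S_j)$. Since $y>0$, the rule $\pi$ chooses only minimizers of $\theta$. $\square$

Call $y'\in\mathcal Y$ *feasible* if the flow $u'(s)=\mu(s)y'(s^+)$ satisfies
$$u'(A)\ge\lambda y'(A)^d\qquad\text{for all }A\subseteq\mathcal S.\tag{14}$$
The distribution of every balanced pair is feasible, since a job whose samples all lie in $A$ joins $A$.

**Lemma 9 (Verification).** Let $(y,\pi)$ be an equilibrium with costate $\theta$. Every feasible $y'$ has $\langle c,y'\rangle\ge\langle c,y\rangle$. If a balanced pair $(y',\pi')$ attains equality, then $\pi'$ chooses only minimizers of $\theta$, and $\theta$ is a costate of $(y',\pi')$.

*Proof:* Assume $\langle c,y'\rangle<\infty$. Put $R(v)=y(\theta>v)$ and $R_1(v)=y'(\theta>v)$. Since $\pi$ is greedy and the pair is balanced,
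$$\psi(s)=\lambda d\int_0^{\theta(s)}R^{d-1}dv,\qquad\langle\mu\theta^-,y\rangle=\lambda\int_0^\infty R^d\,dv.\tag{15}$$
As $d\ge2$, $\psi$ is bounded by $\lambda d\langle\theta,y\rangle$. By (3), $\mu\theta^--c$ is then bounded, so all sums below converge. Also by (3), $\langle c+\psi-\mu\theta^-,y'-y\rangle=0$. Substituting (15) gives
$$\begin{aligned}\langle c,y'\rangle-\langle c,y\rangle={}&\int_0^\infty\big[u'(\theta>v)-\lambda R_1^d\big]dv\\&+\lambda\int_0^\infty\big[R_1^d-R^d-dR^{d-1}(R_1-R)\big]dv.\end{aligned}$$
The first integrand is nonnegative by (14), and the second by convexity.

Suppose equality holds for a balanced pair. The first integral then equals $\lambda\mathsf E[\theta(W)-\min_j\theta(S_j)]$ under $(y',\pi')$. It vanishes and $y'>0$, so $\pi'$ is greedy. Strict convexity gives $R_1=R$ almost everywhere. By (15), the two pairs have the same $\psi$, so $\theta$ satisfies (3) for both. $\square$

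### D. Proofs of Theorems 1 and 2

We use the following *limit property*. Fix $B$ and consider any sequence of rules in $\Pi_B$ with $N\to\infty$. By Lemma 4, a subsequence of the pairs $(\bar y_\pi,\pi)$ converges, together with its costs, costates and gaps. The limit rule lies in $\Pi_B$. The limit pair is balanced, by (8), (10) and Lemma 3(b).

Fix any $\Gamma\ge2+\sup_NJ_N(\mathrm{JSQ})$. The supremum is finite by Lemma 1 with $B=1$.

*Proof of Theorem 1:* For fixed $B$, choose rules within $1/N$ of $\inf_{\Pi_B}J_N$. Lemma 5(a) with $\beta=N^{-1/2}$ shows that their gaps are $O(N^{-1/2})$. Their costs lie in $[J_N^*,\Gamma]$. The limit property therefore gives a balanced pair with zero gap and cost in $[\limsup_NJ_N^*,\Gamma]$. Letting $B\to\infty$, Lemma 8 gives an equilibrium with a strictly increasing costate $\theta^*$ and cost $J^*\ge\limsup_NJ_N^*$.

For the lower bound, fix $N$ and any policy with finite average cost. Let $y_T=T^{-1}\int_0^T\mathsf EY_t\,dt$. Let $NTu_T(s)$ be the expected number of jobs sent to servers in state $s$ by time $T$. Jensen's inequality gives
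$$u_T(A)\ge\frac\lambda T\int_0^T\mathsf E\,Y_t(A)^d\,dt\ge\lambda y_T(A)^d.$$
Also, $u_T(s)-\mu(s)y_T(s^+)=\mathsf E\phi_s(X_T)/(NT)\to0$. Since the costs are unbounded, the $y_T$ are tight as $T\to\infty$. A limit point satisfies (14) for finite $A$, and hence for all $A$. Fatou's lemma and Lemma 9 show that the policy costs at least $J^*$.

Uniqueness of $J^*$ and $\theta^*$ follows from Lemmas 4 and 9. Finally, (5) follows from (15) by comparing (3) at $(m,\ell+1)$ and $(m,0)$. $\square$

*Proof of Theorem 2(ii):* We first choose the parameters, in order.

By Lemmas 4 and 9 and compactness, there is $\varepsilon'\in(0,\varepsilon/2)$ with the following property. Every balanced pair with a monotone rule and cost at most $J^*+2\varepsilon'$ has $|\theta(s)-\theta^*(s)|<\varepsilon/2$ for $|s|\le1/\varepsilon$.

By Lemma 8, choose $B>1/\varepsilon$ such that every balanced pair with rule in $\Pi_B$, zero gap and cost at most $\Gamma+1$ has cost below $J^*+\varepsilon'$. By the limit property, there is $\gamma\in(0,\varepsilon')$ such that, for all large $N$ and all $\pi\in\Pi_B$,
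$$J^*+\varepsilon'\le J_N(\pi)\le\Gamma+1\ \Longrightarrow\ G(\bar y_\pi,\pi)\ge\gamma,\tag{16}$$
$$J_N(\pi)\le J^*+2\varepsilon'\ \Longrightarrow\ \max_{|s|\le1/\varepsilon}|\theta_\pi(s)-\theta^*(s)|<\varepsilon/2.\tag{17}$$
Choose $\beta$ so that the error term in Lemma 5(a) is at most $\beta\gamma/4$ for large $N$.

For $\sigma,\sigma'\in\Pi_B$, the difference $F(y,\sigma,\theta)-F(y,\sigma',\theta)$ involves $\theta$ only on $\mathcal S_B$. It is Lipschitz in $y$ and in these values on bounded sets, uniformly in $P$. Choose $\varepsilon_1\le\varepsilon/4$ so small that the bounds $\|\hat y-\bar y_\pi\|_*\le\varepsilon_1$ and $\max_{\mathcal S_B}|w-\theta_\pi|\le2\varepsilon_1$ have three consequences:

- $\hat y>0$ on $\mathcal S_B$.
- $|\langle c,\hat y\rangle-J_N(\pi)|\le1$.
- Replacing $(\bar y_\pi,\theta_\pi)$ by $(\hat y,w)$ changes each such difference by at most $\gamma/4$.

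Finally, choose $P$ and then $N_0$ so that Lemma 5(b) gives $\max_{\mathcal S_B}|w_\pi-\theta_\pi|\le\varepsilon_1$.

Write $J_k=J_N(\pi_k)$, and suppose episode $k$ is accurate. If a restart occurs, then $J_k>\Gamma-1$ and $J_{k+1}\le\Gamma-2$. Otherwise $J_k\le\Gamma+1$, and Lemmas 5(a) and 7 give
$$J_{k+1}\le J_k-\beta G(\bar y_{\pi_k},\pi_k)+\beta\gamma/2.$$
Using (16) and $J^*\le\Gamma-2$, we obtain two cases:

- If $J_k\ge J^*+\varepsilon'$, then $J_{k+1}\le\min\{J_k,\Gamma+1\}-\beta\gamma/2$.
- If $J_k<J^*+\varepsilon'$, there is no restart and $J_{k+1}\le J^*+2\varepsilon'$.

Put $k_0=2+\lceil2(\Gamma+1)/(\beta\gamma)\rceil$. After $k_0-1$ consecutive accurate episodes, the cost is at most $J^*+2\varepsilon'$. It stays there for as long as the episodes remain accurate. By (17), both inequalities in (6) then hold.

By Lemmas 1 and 6, episode $k$ is inaccurate with probability at most $K\Phi_{3\nu}(X_0)/(hk^2)$. The Borel–Cantelli lemma gives the almost sure statement. From the empty state, these probabilities sum to at most $\delta$ for a large $h$ independent of $N$. Episode $k_0$ ends at time $3\Lambda h^3\sum_{k\le k_0}k^6=O(\log N)$. $\square$

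The same estimates apply to approximate SARSA equilibria, however they are reached.

**Corollary 1.** With these parameters and $N$ large, let $\pi\in\Pi_B$ have cost at most $\Gamma$. Suppose it is nearly greedy for its own SARSA fixed point:
$$F(\bar y_\pi,\pi,w_\pi)\le\min_{\sigma\in\Pi_B}F(\bar y_\pi,\sigma,w_\pi)+\gamma/2.$$
Then $(\pi,w_\pi)$ satisfies (6). Such rules exist.

*Proof:* The gap is at most $3\gamma/4$, so (16) and (17) give the claim. The near-minimizers in the proof of Theorem 1 satisfy the hypothesis for large $N$. $\square$

## IV. Comparison with Benchmarks

### A. Unrestricted routing

In [1], a job may join any server. Let $J_N^{\rm full}$ be the optimal cost per server in that model. Waiting can be eliminated there as $N\to\infty$ [27], so the limiting problem is to divide the load among the classes.

**Proposition 1.** Suppose Assumption 1 holds and $\lambda<\sum_mq_m\mu_m$. For each $\varepsilon>0$, there is a $d$ for which (1) holds and $J^*\le J_N^{\rm full}+\varepsilon$ for all $N$. Hence the rules in (6) are $2\varepsilon$-optimal among all unrestricted policies.

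*Proof:* Take an unrestricted policy of finite cost, and form $y_T$ and $u_T$ as above. We have $u_T(\mathcal S)=\lambda$ and $u_T\le\lambda Ny_T$, so both families are tight. The limiting busy fractions $f_m$ therefore satisfy $\sum_mq_m\mu_mf_m=\lambda$. It follows that
$$J_N^{\rm full}\ge\min\Big\{\sum_mq_mf_mC_m(1):f\in[0,1]^M,\ \sum_mq_m\mu_mf_m=\lambda\Big\}.$$
Choose $f\in(0,1)^M$ satisfying the constraint and within $\varepsilon/2$ of this minimum. Put $y'(m,0)=q_m(1-f_m)$ and $y'(m,\ell)=q_mf_m(1-\omega)\omega^{\ell-1}$ for $\ell\ge1$. For small $\omega>0$, its cost is within $\varepsilon$ of the minimum.

Its flow satisfies $u'(\mathcal S)=\lambda$ and $\kappa y'\le u'\le Ky'$, with constants independent of $d$. Writing $z=y'(A)$, we get $u'(A)\ge\max\{\kappa z,\lambda-K(1-z)\}$. Fix $z_0\in(0,1)$ with $K(1-z_0)\le\lambda/2$. For large $d$, the first term is at least $\lambda z^d$ on $[0,z_0]$. By convexity, the second is at least $\lambda z^d$ on $[z_0,1]$. Thus $y'$ is feasible, and Lemma 9 applies. $\square$

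### B. Learning at each server separately

Suppose instead that each server runs tabular TD on its own queue and its own cost, which is the local scheme studied in [10]. At a balanced pair, the average-cost fixed point satisfies
$$c(s)+r(s)\theta^{\rm loc}(s)-\mu(s)\theta^{\rm loc}(s^-)=\eta_m,$$
where $\eta_m$ is the mean cost of a class-$m$ server. Taking differences gives (9) without the term $\sum_{s'}b(s,s')\theta(s')$. A diverted job is thus treated as free, and this can change the policy.

**Proposition 2.** Let $d=2$, $q_1=q_2=\frac12$, $\mu_1=12$, $\mu_2=1$, $C_1(\ell)=12\ell$ and $C_2(\ell)=(1+\lambda/4)\ell$. For small $\lambda>0$, every balanced pair that is greedy for its own $\theta^{\rm loc}$ costs strictly more than $J^*$.

*Proof:* Consider a balanced pair $(y,\pi)$ of cost $J^*$. By Lemma 9 and its proof, $\pi$ is greedy for $\theta^*$, and (5) holds with $y$ in place of $y^*$.

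Since $r\le2\lambda$, we have $y(m,\ell)\le(2\lambda)^\ell$. The integral in (5) is at most $\langle\theta^*,y\rangle$. Averaging (5) gives $\langle\theta^*,y\rangle=O(1)$, so $\theta^*(m,\ell)=C_m(\ell+1)/\mu_m+O(\lambda)$. Idle servers are therefore preferred to busy ones.

The busy mass and the difference between the two idle indices are both $O(\lambda)$. Hence the integral in (5) is $O(\lambda)$ for $\ell=0$, and
$$\theta^*(1,0)=1+O(\lambda^2),\qquad\theta^*(2,0)=1+\lambda/4+O(\lambda^2).$$
So $\pi$ prefers an idle server of class 1. Up to $O(\lambda^2)$, this gives $r(1,0)=3\lambda/2$, $r(2,0)=\lambda/2$, and $r(m,\ell)=0$ for $\ell\ge1$. By balance,
$$\theta^{\rm loc}(m,0)=\frac{\eta_m}{r(m,0)}=\frac{C_m(1)}{\mu_m}\Big(1-\frac{r(m,0)}{\mu_m}\Big)+O(\lambda^2).$$
Up to $O(\lambda^2)$, this is $1-\lambda/8$ for class 1 and $1-\lambda/4$ for class 2. The local index prefers class 2, so $\pi$ is not greedy for it. $\square$

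## V. Conclusions

In large parallel service systems, a separable approximator loses nothing asymptotically. Trained on the system-wide TD error, its weights approach the optimal index (5). The resulting policy is stable during learning and nearly optimal among all policies after time $O(\log N)$.

The analysis has three limitations. The parameters depend on the model and on $\varepsilon$ through a compactness argument, so this dependence is not explicit. Convergence is proved for the scheme of Section II-C, with its gradual updates and safeguards, and is not claimed when the policy follows the weights instantly. Finally, we assumed exponential service and finitely many classes. General service times and multi-stage networks would require replacements for the one-job coupling and the ironing argument.
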